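# ON THE SECOND-ORDER VARIATION OF ε-SUBDIFFERENTIAL MAPPINGS AND THEIR WEIGHTED SUMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Section 1 recalls Nurminski's theorem that the ε-subdifferential mapping has a Lipschitz constant of order 1/ε. It also fixes the setting: a convex Lipschitz function on a Banach space, or a finite convex function on $R^n$ considered on a compact set with ε bounded above.

Section 2 proves the main theorem: a bound of the same order 1/ε controls a second-order quantity. Cut any segment into any number of pieces. On each piece the support function of the ε-subdifferential, in a fixed unit direction, is a quadratic polynomial plus a remainder, and the *sum* of the Lipschitz constants of the remainders is $O(1/\varepsilon)$. In particular, the derivative of the support function has $q$-variation $O(1/\varepsilon)$ for every $q>1$. Curves with velocity of bounded variation are also covered.

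Section 3 treats $q=1$. The total variation of the derivative can be infinite on a line in the plane, but it is $O(1/\varepsilon)$ on average over parallel lines. In $R^n$ the Hessian of the support function with respect to the point is therefore a measure.

Section 4 deduces that trapezoidal sums of ε-subdifferentials along such curves in $R^n$ converge with order two in the Hausdorff metric.

## 1. INTRODUCTION

Methods of nondifferentiable optimization often use approximate subgradients, and their analysis depends on how the set of these vectors moves with the point. Nurminski [1], with proofs partly due to R.M. Chaney, showed that for a finite convex function $f$ on $R^n$, a compact set $K$ and $0<\varepsilon\le\varepsilon_1$,

$$\Delta(\partial_\varepsilon f(x),\partial_\varepsilon f(x'))\le \frac{B_K}{\varepsilon}\|x-x'\|,\qquad x,x'\in K, \tag{1}$$

where $\Delta$ is the Hausdorff distance. He applied this to weighted sums of ε-subgradients. The order $1/\varepsilon$ cannot be lowered. We improve (1) by keeping this order and estimating a stronger norm.

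Let $E$ be a real Banach space and let $f:E\to R$ be convex and Lipschitz. Its conjugate $f^*$ has a bounded domain $G\subset E^*$, and we put

$$D=\operatorname{diam}G\le 2\operatorname{Lip}f .$$

We exclude the trivial case $D=0$. For $\varepsilon>0$ the set

$$\partial_\varepsilon f(x)=\{g: f(x)+f^*(g)-\langle g,x\rangle\le\varepsilon\}$$

is convex and weak* compact. Its support function is given by the classical formula ([2, §23], [3, §2.4])

$$\sigma_\varepsilon(x,p)=\max_{g\in\partial_\varepsilon f(x)}\langle g,p\rangle=\inf_{t>0}\frac{f(x+tp)-f(x)+\varepsilon}{t}. \tag{2}$$

The Hausdorff distance between two such sets is the uniform distance between their support functions on $\|p\|\le1$. Thus (1) says exactly that the functions $\sigma_\varepsilon(\cdot,p)$, $\|p\|\le1$, have Lipschitz constant at most $B_K/\varepsilon$.

Assuming $f$ Lipschitz loses nothing in the setting of (1). If $f$ is finite and convex on $R^n$, the sets $\partial_{\varepsilon_1}f(x)$, for $x$ in a bounded neighborhood of $K$, lie in a ball $\|g\|\le L$. The $L$-Lipschitz function

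$$\hat f(x)=\sup_{\|g\|\le L}\{\langle g,x\rangle-f^*(g)\}$$

equals $f$ on this neighborhood. Its conjugate is $f^*$ on the ball and $+\infty$ outside. Hence $\partial_\varepsilon\hat f=\partial_\varepsilon f$ near $K$ for all $\varepsilon\le\varepsilon_1$. All our upper estimates therefore apply to $f$ on $K$, with $D\le2L$ depending only on $f$, $K$ and $\varepsilon_1$.

The letter $C$ denotes absolute constants, which may change from line to line.

## 2. SECOND-ORDER VARIATION OF THE ε-SUBDIFFERENTIAL MAPPING

Hausdorff continuity of $\partial_\varepsilon f$ goes back to Asplund and Rockafellar [4]. After [1], Hiriart-Urruty [5] proved Lipschitz estimates jointly in $(x,\varepsilon)$; see also [6, §XI.4]. Attouch and Wets [7] treated perturbations of $f$. Lemaréchal and Nurminski [8] and Auslender [9] showed that $\sigma_\varepsilon(\cdot,p)$ has directional derivatives and expressed them through Lagrange multipliers. Their behavior as $\varepsilon\to0$ was studied in [10], and [11] contains a more recent account.

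These works show that the derivative of $\sigma_\varepsilon(\cdot,p)$ exists and is bounded. I know of no earlier estimate, for general convex $f$, of how much it can oscillate as the point moves.

We need some notation. For a function $u$ and an interval $I=[y,\eta]$, write

$$u(I)=u(\eta)-u(y),\qquad u[y,\eta]=\frac{u(\eta)-u(y)}{\eta-y}.$$

Let $u_I$ be the chord of $u$, that is, the affine function equal to $u$ at both ends of $I$. For real $u$ on an interval $J$ put

$$\omega(u;I)=\sup_I|u-u_I|,\qquad W(u;J)=\sup\sum_i\omega(u;I_i),\qquad V_q(u;J)=\sup\Big(\sum_i|u(I_i)|^q\Big)^{1/q}.$$

The last two suprema run over finite families of non-overlapping compact intervals in $J$. We omit $J$ when it is the whole domain.

Here $V_q$ is Wiener's $q$-variation and $V_1$ is the total variation, defined in the same way for vector functions. The seminorm $W\le V_1$ is the second-order variation. It is equivalent to the $(2,1)$-variation in the terminology of A. and Yu. Brudnyi [12].

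We shall prove, in particular, that for $v(y)=\sigma_\varepsilon(x+yd,p)$ with $\|d\|,\|p\|\le1$,

$$\sup_R|v'|+W(v';R)\le C\,\frac{D^2}{\varepsilon}. \tag{3}$$

The bound on the first term is the known Lipschitz theorem. The bound on the second is the improvement.

The starting point is the multiplier of the maximization problem in (2), which is also used in [1,8,9]. Fix $p$ with $\|p\|\le1$. Choose $g_0(x)\in\partial f(x)$, and let $g(x,\varepsilon)$ attain the maximum in (2).

**Lemma 1.** *For every $x$ and $\varepsilon>0$ there is $\tau(x,\varepsilon)\in[0,D/\varepsilon]$ such that, for all $\bar x$ and $\bar\varepsilon>0$,*

$$\sigma_{\bar\varepsilon}(\bar x,p)-\sigma_\varepsilon(x,p)\le\tau(x,\varepsilon)\big(\langle g(\bar x,\bar\varepsilon)-g_0(x),\bar x-x\rangle+\bar\varepsilon-\varepsilon\big). \tag{4}$$

*Proof:* Put $\Gamma(x,g)=f(x)+f^*(g)-\langle g,x\rangle$ and

$$h(\tau)=\sup_{g\in G}\{\langle g,p\rangle-\tau(\Gamma(x,g)-\varepsilon)\},\qquad\tau\ge0.$$

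This function is finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous. For $\tau>0$ it equals $\tau(f(x+p/\tau)-f(x)+\varepsilon)$, so its infimum is $\sigma_\varepsilon(x,p)$.

Since $h(\tau)\ge\langle g_0(x),p\rangle+\tau\varepsilon$, the infimum is attained at some $\tau$, and

$$\tau\varepsilon\le\langle g(x,\varepsilon)-g_0(x),p\rangle\le D.$$

For $\bar g=g(\bar x,\bar\varepsilon)$ the definition of $h$ gives

$$\sigma_{\bar\varepsilon}(\bar x,p)-\sigma_\varepsilon(x,p)\le\tau(\Gamma(x,\bar g)-\varepsilon).$$

Finally,

$$\Gamma(x,\bar g)=\Gamma(\bar x,\bar g)+f(x)-f(\bar x)+\langle\bar g,\bar x-x\rangle\le\bar\varepsilon+\langle\bar g-g_0(x),\bar x-x\rangle .\qquad∎$$

The next lemma is an inequality of Marchaud type. Its proof is a standard argument of adaptive approximation.

**Lemma 2.** *For a bounded function $u$ on an interval and $1<q<\infty$,*

$$V_q(u)\le\operatorname{osc}u+\frac{36q}{q-1}W(u).$$

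*Proof:* We may assume $0<W=W(u)<\infty$. It suffices to estimate the $q$-variation on an arbitrary finite set $X$.

For an integer $N\ge1$ select nodes in $X$, starting from $a=\min X$. Let $b$ be the first point of $X$ after $a$ with $\omega(u;[a,b])>W/N$. Take $b$ and its predecessor in $X$ as nodes, and restart from $b$. If there is no such $b$, take $\max X$ as the last node.

There are fewer than $N$ restarts. The piecewise affine interpolant $u_N$ at the nodes thus has at most $2N$ pieces, and $|u-u_N|\le W/N$ on $X$. The function $u_1$ is a chord, so $V_q(u_1)\le\operatorname{osc}u$.

The difference $d_k=u_{2^{k+1}}-u_{2^k}$ has at most $6\cdot2^k$ pieces, with all nodes in $X$. Therefore $\operatorname{osc}d_k\le3\cdot2^{-k}W$ and $V_1(d_k)\le18W$. With $\theta=1-1/q$,

$$V_q(d_k)\le V_1(d_k)^{1/q}(\operatorname{osc}d_k)^{\theta}\le18\cdot2^{-k\theta}W.$$

On $X$ we have $u=u_1+\sum_{k\ge0}d_k$. Summing, and using $1-2^{-\theta}\ge\theta/2$, gives the result. ∎

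We come to the central step. Fix once and for all a smooth function $\chi:R\to[0,1]$ that vanishes outside $(1/2,2)$ and satisfies $\sum_{j\in Z}\chi(2^j\tau)=1$ for $\tau>0$.

**Lemma 3.** *Let $v,w,\tau,\beta$ be real functions on an interval $J$, with $|w|\le1$, $\tau\ge0$, and $\beta$ nondecreasing with values in $[0,1]$. Suppose that for every $I=[y,\eta]\subset J$ with $y<\eta$,*

$$\tau(\eta)\big(w(y)-\beta(I)\big)\le v[y,\eta]\le\tau(y)\big(w(\eta)+\beta(I)\big). \tag{5}$$

*Then $U=\tau\chi(\tau)w$ satisfies $W(U)\le C$.*

*Proof:* **Step 1: a monotone quantity.** Let $A=\{y:1/4\le\tau(y)\le4\}$, which we may assume nonempty, and put $M=w/\tau$ on $A$. If both ends of $I=[y,\eta]$ are in $A$, then (5) gives

$$M(y)-4\beta(I)\le\frac{v[y,\eta]}{\tau(y)\tau(\eta)}\le M(\eta)+4\beta(I). \tag{6}$$

Hence $\mu=M+8\beta$ is nondecreasing on $A$, with values in $[-4,12]$. Extend it to a nondecreasing function on $J$ with values in the same interval, and define on all of $J$

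$$M=\mu-8\beta,\qquad\nu=\mu+8\beta .$$

Then $|M|\le12$, the total increase of $\nu$ is at most $24$, and

$$|M(I)|\le\nu(I),\qquad 8\beta(I)\le\nu(I),\qquad M(I)+4\beta(I)\le\nu(I). \tag{7}$$

Everywhere on $J$ we have $U=M\psi$, where $\psi=\tau^2\chi(\tau)\in[0,4]$.

**Step 2: three points.** Let $y_1<y<y_2$ with $y_1,y_2\in A$. The middle point need not be in $A$. Subscripts denote values at $y_1,y_2$, and $\tau=\tau(y)$. Put

$$\delta=\nu_2-\nu_1,\qquad\lambda=\frac{y-y_1}{y_2-y_1},\qquad\frac1r=\frac{1-\lambda}{\tau_1}+\frac{\lambda}{\tau_2}.$$

We claim that

$$|M_1|\,|\tau-r|\le\delta(1+\tau+r). \tag{8}$$

Let $P=v[y_1,y]/\tau_1$ and $Q=v[y,y_2]/\tau_2$. By (5) and (7),

$$\tau(M_1-\delta)\le P\le w(y)+\beta(y)-\beta_1,$$

$$w(y)+\beta(y)-\beta_2\le Q\le\tau(M_1+\delta).$$

In particular $P\le Q+\delta$. It follows that both $P$ and $Q$ are within $\delta(1+\tau)$ of $\tau M_1$. The same is true of their convex combination

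$$\frac{\lambda\tau_1P+(1-\lambda)\tau_2Q}{\lambda\tau_1+(1-\lambda)\tau_2}=r\,\frac{v[y_1,y_2]}{\tau_1\tau_2}.$$

By (6) and (7), the right side is within $r\delta$ of $rM_1$. This proves (8).

**Step 3: intervals on which $M$ is nearly constant.** Call $S=[a,b]$ *short* if $\nu(S)<m/100$, where $m=|M(a)|$. We show that then

$$W(U;S)\le Cm. \tag{9}$$

On $S$ we have $0.99m\le|M|\le1.01m$. Let $S'$ be the convex hull of the set $\{y\in S:1/2\le\tau(y)\le2\}$. For a point between two points of this set, (8) gives

$$|\tau-r|\le(1+\tau+r)/99,\qquad 1/2\le r\le2 .$$

Hence $0.48\le\tau\le201/98$ at that point, and so $S'\subset A$.

Now (8) applies to every $I=[y_1,y_2]\subset S'$. The chord of $t=1/\tau$ on $I$ is $1/r$, and $\tau,r\in[1/4,4]$. Consequently

$$\omega(t;I)\le\frac{16\cdot9}{0.99\,m}\,\nu(I)\le\frac{150}{m}\,\nu(I).$$

Thus $W(t;S')\le3/2$, and Lemma 2 gives $V_2(t;S')\le C$.

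On $S'$ we have $\psi=\Psi\circ t$, where $\Psi(t)=t^{-2}\chi(1/t)$ is a fixed smooth function on $[1/4,4]$. Comparing $\psi$ with $\Psi\circ t_I$, which has the same chord, we obtain

$$\omega(\psi;I)\le\sup|\Psi'|\,\omega(t;I)+\tfrac18\sup|\Psi''|\,|t(I)|^2 .$$

Therefore $W(\psi;S')\le C$.

On $S\setminus S'$ the function $\psi$ vanishes. In a non-overlapping family, at most four intervals meet $S'$ without lying in it, and each has $\omega(\psi;I)\le4$. Hence $W(\psi;S)\le C$.

Finally, on $I=[y_1,y_2]\subset S$ write $U=M_1\psi+(M-M_1)\psi$. This gives

$$\omega(U;I)\le1.01\,m\,\omega(\psi;I)+8\nu(I),$$

and summation proves (9).

**Step 4: arbitrary partitions.** It suffices to bound $\sum_l\omega(U;[y_{l-1},y_l])$ for points $y_0<\dots<y_n$ of $J$. We group the intervals into blocks, starting with $i=0$.

Put $m=|M(y_i)|$, and let $k>i$ be the first index for which

$$\delta:=\nu(y_k)-\nu(y_i)\ge m/100 .$$

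The interval $[y_i,y_{k-1}]$ is short or is a single point, so it contributes at most $Cm$. On $[y_{k-1},y_k]$ we have $|U|\le4(m+\delta)$, so this interval contributes at most $8(m+\delta)$. Since $m\le100\delta$, the block $[y_i,y_k]$ contributes at most $C\delta$.

Restart from $y_k$. The numbers $\delta$ of all the blocks add up to at most $24$. If at some stage there is no such $k$, the remaining interval is short or is a point, and it contributes at most $C\sup|M|\le12C$. ∎

Call a function $\gamma$ on an open interval $J$, with values in $E$ or $R$, *admissible* if it is an indefinite integral of a function $\gamma'$ of bounded variation. Put

$$|\gamma|_*=\sup_J\|\gamma'\|+V_1(\gamma';J).$$

A whole line traversed at unit speed has $|\gamma|_*=1$, and a constant has $|\gamma|_*=0$.

**Theorem 1.** *Let $f$ be convex and Lipschitz on a Banach space $E$. Let $\gamma:J\to E$ and $\varepsilon:J\to[\varepsilon_0,\infty)$ be admissible, where $\varepsilon_0>0$, and let $\|p\|\le1$. Put*

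$$v(y)=\sigma_{\varepsilon(y)}(\gamma(y),p),\qquad H=\frac{D}{\varepsilon_0}\big(D|\gamma|_*+|\varepsilon|_*\big).$$

*Then $v$ is $H$-Lipschitz and has one-sided derivatives everywhere. With an absolute constant $C$, its right derivative $v'$ satisfies*

$$W(v';J)\le CH, \tag{10}$$

$$V_q(v';J)\le\frac{Cq}{q-1}\,H,\qquad1<q<\infty. \tag{11}$$

*Proof:* The Lipschitz bound follows at once from (4), and we may assume $H>0$. Subtracting from $f$ a linear functional belonging to $G$ changes $v$ by a constant. So we may also assume $0\in G$, and then $\|g\|\le D$ on $G$.

Write $g(y),g_0(y),\tau(y)$ for the objects of Lemma 1 at $(\gamma(y),\varepsilon(y))$. Let $k$ and $l$ be nondecreasing functions with $k(I)=V_1(\gamma';I)$ and $l(I)=V_1(\varepsilon';I)$. Define

$$a=\langle g,\gamma'\rangle,\qquad b=\langle g_0,\gamma'\rangle,\qquad w=a-b+\varepsilon',\qquad\beta=b+2Dk+l .$$

Let $I=[y,\eta]$. The vector $\xi=\gamma[y,\eta]$ is the mean of $\gamma'$ on $I$, so it is within $k(I)$ of both $\gamma'(y)$ and $\gamma'(\eta)$. Likewise $\varepsilon[y,\eta]$ is within $l(I)$ of $\varepsilon'(y)$ and $\varepsilon'(\eta)$. Monotonicity of $\partial f$ gives

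$$0\le\langle g_0(\eta)-g_0(y),\xi\rangle\le b(I)+2Dk(I),$$

so $\beta$ is nondecreasing. Applying (4) in both directions, we get

$$v[y,\eta]\le\tau(y)\big(\langle g(\eta)-g_0(y),\xi\rangle+\varepsilon[y,\eta]\big)\le\tau(y)\big(w(\eta)+\beta(I)\big),$$

$$v[y,\eta]\ge\tau(\eta)\big(\langle g(y)-g_0(\eta),\xi\rangle+\varepsilon[y,\eta]\big)\ge\tau(\eta)\big(w(y)-\beta(I)\big).$$

Thus (5) holds.

Put $\Lambda=D|\gamma|_*+|\varepsilon|_*$. Then $|w|\le\Lambda$, and the total increase of $\beta$ is at most $2\Lambda$. Normalize by

$$\tilde v=\frac{v}{2H},\qquad\tilde w=\frac{w}{2\Lambda},\qquad\tilde\tau=\frac{\varepsilon_0\tau}{D},\qquad\tilde\beta=\frac{\beta-\inf\beta}{2\Lambda}.$$

For every $j$ the functions $(2^j\tilde v,\tilde w,2^j\tilde\tau,\tilde\beta)$ satisfy the assumptions of Lemma 3. Since $0\le\tilde\tau\le1$,

$$\tilde\tau\tilde w=\sum_{j\ge0}2^{-j}\,(2^j\tilde\tau)\,\chi(2^j\tilde\tau)\,\tilde w .$$

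The seminorm $W$ is subadditive on pointwise convergent series. Hence $u=\tau w$ satisfies $|u|\le H$ and $W(u)\le CH$. By Lemma 2, $V_2(u)<\infty$, so $u$ has one-sided limits everywhere.

It remains to identify $u$ with the derivative. For each open interval with rational ends, its preimage under $w$ has at most countably many points isolated from the left or from the right. So, outside a countable set, every $y$ is approached from each side by points $\eta_n$ with $w(\eta_n)\to w(y)$.

Take such a $y$ at which $\beta$ is continuous and $v$ is differentiable. The upper bound in (5), used to the right of $y$, gives $v'(y)\le u(y)$. The lower bound, used to the left, gives $v'(y)\ge u(y)$. Thus $v'=u$ almost everywhere, and the one-sided derivatives of $v$ at every point are the one-sided limits of $u$.

In particular $\omega(v';I)\le\liminf_{h\downarrow0}\omega(u;I+h)$, which yields (10). Lemma 2 then gives (11). ∎

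**Remark 1.** For any non-overlapping intervals $I_i$, integrating the chord of $v'$ writes $v$ on $I_i$ as a quadratic polynomial plus a function with Lipschitz constant $L_i\le\omega(v';I_i)$. On a line, with ε fixed, we get $\sum_iL_i\le CD^2/\varepsilon$, whatever the number of intervals. The Lipschitz theorem gives a bound of this size only for each $L_i$ separately.

**Remark 2.** The order $D^2/\varepsilon$ is optimal. For $f(x)=|x|$ on $R$ we have $D=2$ and

$$\sigma_\varepsilon(y,1)=\begin{cases}-1+\varepsilon/|y|,&y<-\varepsilon/2,\\1,&y\ge-\varepsilon/2.\end{cases}$$

The derivative jumps by $D^2/\varepsilon$, so $W(v')$ and all $V_q(v')$ are at least $D^2/\varepsilon$.

**Remark 3.** The estimate (10) is uniform in $p$, but $p$ must be the same on all the intervals. Take $f(x)=|x_1|+|x_2|$, $\varepsilon=1$, $\gamma(y)=(y,1)$ and $p=-(c,1)/3$, with $y,c\in(1,2)$. Then $3v(y)=\max(c/y,1)-c-1$. So $v'$ jumps by at least $1/6$ at the arbitrarily chosen point $c$.

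## 3. TOTAL VARIATION OF THE DERIVATIVE

We now ask whether $W$ can be replaced by $V_1$ in (10). On an individual line it cannot. A related question, the regularity of traces of separately convex functions on a diagonal, is studied by Kurka and Pokorný [13].

**Theorem 2.** *For all $D,\varepsilon>0$ there are a convex Lipschitz function $f$ on the Euclidean plane with $\operatorname{diam}\operatorname{dom}f^*=D$ and a bounded open interval $J$ such that $v(y)=\sigma_\varepsilon((y,0),(0,1))$ is continuously differentiable on $J$ and*

$$V_1(v';J)=\infty,\qquad V_q(v';J)\ge\frac{c}{q-1}\,\frac{D^2}{\varepsilon}\quad(1<q\le2),$$

*where $c>0$ is an absolute constant.*

Thus (11) has the right order in $q$, $D$ and $\varepsilon$ simultaneously. Also, $\sigma_\varepsilon(\cdot,p)$ need not be a difference of two finite convex functions.

*Proof:* Replacing $f(x)$ by $\lambda f(\rho x)$ and $\varepsilon$ by $\lambda\varepsilon$ multiplies $D$ by $\lambda\rho$, and multiplies both $v'$ and $D^2/\varepsilon$ by $\lambda\rho^2$. So one example, with any values of $D$ and $\varepsilon$, is enough.

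**Step 1: a self-affine function.** Let $u:[0,1]\to[-1,2]$ be the continuous function with $u(0)=0$, $u(1)=1$ and

$$u(y)=\begin{cases}-\tfrac12u(3y),&0\le y\le\tfrac13,\\ 6y-\tfrac52,&\tfrac13\le y\le\tfrac23,\\ \tfrac32-\tfrac12u(3y-2),&\tfrac23\le y\le1.\end{cases}$$

It exists by the contraction principle. Consider the $2^k$ intervals of rank $k$, of length $3^{-k}$, in the construction of the Cantor set. On each of them $u$ has increment $\pm2^{-k}$ and oscillation at most $3\cdot2^{-k}$. On the middle third of each, $u$ is affine with increment $\pm2^{1-k}$.

Let $\kappa$ be the Cantor function. We claim that for every $I\subset[0,1]$,

$$|u(I)|^2\le300\,|I|,\qquad\omega(u;I)\le44\,\kappa(I). \tag{12}$$

Let $u_k$ be obtained by replacing $u$ with its chords on the intervals of rank $k$. Then $|u-u_k|\le3\cdot2^{-k}$, and $u_k$ has Lipschitz constant at most $4(3/2)^k$. If $3^{-k-1}<|I|\le3^{-k}$, it follows that $|u(I)|\le10\cdot2^{-k}$. This gives the first inequality.

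The second is clear if $\kappa(I)$ is $0$ or $1$. Otherwise choose $k\ge0$ with $2^{-k-1}\le\kappa(I)<2^{-k}$. Then $I$ contains no interval of rank $k$. So either $I$ lies in one such interval, or it meets exactly one of the gaps between them and extends at most $3^{-k}$ beyond each end of that gap. In both cases $u_k$ is within $8\cdot2^{-k}$ of an affine function on $I$. Hence $\omega(u;I)\le22\cdot2^{-k}\le44\kappa(I)$.

**Step 2: the prescribed support function.** Put

$$v(y)=v_0+\int_0^ye^{u(\eta)}d\eta,\qquad\theta(y)=44(\kappa(y)+y),\qquad t=e^{\theta-u/2},\qquad a=e^{\theta+u/2}.$$

Let $\varepsilon=\max a$, and choose $v_0$ so large that $vt\ge\varepsilon$ on $[0,1]$.

For $I=[y,\eta]$ put $\bar u=(u(y)+u(\eta))/2$ and $z=u(I)/2$. The mean of $e^{u_I}$ on $I$ is $e^{\bar u}\sinh z/z$, and $0\le\log(\sinh z/z)\le z^2/6$. Together with (12) this yields

$$|\log v[y,\eta]-\bar u|\le\omega(u;I)+|u(I)|^2/24\le\theta(I).$$

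Equivalently, $a(y)/t(\eta)\le v[y,\eta]\le a(\eta)/t(y)$. Consequently

$$a(\eta)(y-\eta)+v(\eta)t(y)\le v(y)t(y)\qquad\text{for all }y,\eta\in[0,1]. \tag{13}$$

**Step 3: the convex function.** Define

$$f(y,s)=\max\Big\{0,\ \max_{0\le\eta\le1}\big[a(\eta)(y-\eta)+v(\eta)s-\varepsilon\big]\Big\}.$$

It is convex and Lipschitz. Let $y\in[0,1]$. The choice of $\varepsilon$ gives $f(y,0)=0$. Taking $\eta=y$ then shows that $(a(y),v(y))\in\partial_\varepsilon f(y,0)$, so $\sigma_\varepsilon((y,0),(0,1))\ge v(y)$.

By (13), $f(y,t(y))=v(y)t(y)-\varepsilon$. Formula (2) with $t=t(y)$ gives the reverse inequality. So the support function equals $v$ on $[0,1]$.

For each $k\ge0$, the derivative $v'=e^u$ changes by at least $2^{1-k}/e$ on each of $2^k$ middle thirds. All these intervals are disjoint and lie in $J=(0,1)$. Hence $V_1(v')=\infty$ and

$$V_q(v')^q\ge\frac{(2/e)^q}{1-2^{1-q}}\ge\frac{(2/e)^q}{q-1}.$$

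For $1<q\le2$ we have $(q-1)^{-1/q}\ge e^{-1/e}/(q-1)$, which gives the stated bound. ∎

Such lines are exceptional. The proof of the next theorem estimates a Hessian determinant by the area of a gradient image, a familiar device in the theory of monotone maps (see [14]).

**Theorem 3.** *Let $f$ be convex and Lipschitz on a Banach space, let $\|d\|,\|p\|\le1$, and let $\varepsilon>0$. Denote by $T(x)$ the total variation, on the whole real line, of the right derivative of $y\mapsto\sigma_\varepsilon(x+yd,p)$. Then for all $x$ and $\rho>0$,*

$$\frac1\rho\int_0^\rho T(x+sp)\,ds\le12\,\frac{D^2}{\varepsilon}+10\,\frac D\rho. \tag{14}$$

*If $E=R^n$, the distributional Hessian of $\sigma_\varepsilon(\cdot,p)$ is a matrix of Radon measures. Its total variation on any open ball of radius $\rho$ is at most $c_n\rho^{n-1}(D^2/\varepsilon+D/\rho)$, where $c_n$ depends only on $n$.*

*Proof:* **Step 1: reductions.** Consider the function

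$$(y,s)\mapsto\varepsilon^{-1}f\big(x+\tfrac\varepsilon D(yd+sp)\big).$$

After subtracting a linear function, it becomes a convex function $F$ on $R^2$ whose partial slopes lie in $[0,1]$. Put

$$v(y,s)=\inf_{t>0}\frac{F(y,s+t)-F(y,s)+1}{t}.$$

By this change of scale, (14) reduces to

$$\int_0^\rho V_1\big(v_y(\cdot,s)\big)\,ds\le12\rho+10\qquad(\rho>0). \tag{15}$$

Let $F_k$ be the sum of $(y^2+s^2)/(2k)$ and a mollification of $F$ that is uniformly within $1/k$ of $F$. Let $v_k$ be the corresponding function. For $s\ge0$ we have $v_k\ge(1-2/k)v$, because $F$ is nondecreasing in $s$. Fixing $t$ shows that $\limsup v_k\le v$. So $v_k\to v$ pointwise for $s\ge0$.

Fix $Y>0$, $L>1$, and an interval $\Theta$ of length $L$ containing $[0,1]$ in its interior. Put $\Pi=[-Y,Y]\times[0,\rho]$. For large $k$:

- (a) $\partial F_k/\partial y\in\Theta$ whenever $|y|\le Y$;
- (b) every 1-subgradient of $F_k$ at a point of $\Pi$ lies in $\Theta\times\Theta$.

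For (b), take $t=\sqrt k$ in (2), in each of the four coordinate directions. We shall prove that

$$\int_\Pi|(v_k)_{yy}|\le2L(L\rho+1)+8\sqrt{L^3\rho(L\rho+2)}+2L^2\rho. \tag{16}$$

The total variation of the right derivative on an open interval is the supremum of the sums $\sum_i|v[y_i,y_{i+1}]-v[y_{i-1},y_i]|$. It is therefore lower semicontinuous under pointwise convergence, and in particular measurable in the parameters. Fatou's lemma, followed by $L\downarrow1$ and $Y\to\infty$, shows that (16) implies (15), since $\sqrt{\rho(\rho+2)}\le\rho+1$. From now on we drop the index $k$.

**Step 2: the second derivative.** Let $x=(y,s)\in\Pi$. The infimum defining $v$ is attained at the unique $t>0$ for which

$$tF_s(z)=F(z)-F(x)+1,\qquad z=(y,\zeta),\quad\zeta=s+t .$$

Since $F$ is smooth and strongly convex, $t$ is a smooth function of $x$. We have $v=F_s(z)$, and $g=\nabla F(z)$ satisfies

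$$F^*(g)=\langle g,x\rangle-F(x)+1. \tag{17}$$

So $g$ is a 1-subgradient at $x$.

Put $(w_1,w_2)=\nabla F(z)-\nabla F(x)$. Differentiating the minimum value gives $t\nabla v=(w_1,w_2)$. Convexity gives $tw_2\ge1$, and (b) gives $|w_1|,|w_2|\le L$. Thus $t\ge1/L$ and $|v_y|\le L^2$.

Let $F_{11},F_{12},F_{22}$ be the second derivatives of $F$ at $z$, and put $\mathcal D=F_{11}F_{22}-F_{12}^2$. From $v=F_s(z)$ we get

$$v_y=F_{12}+F_{22}t_y,\qquad v_s=F_{22}\zeta_s .$$

Differentiating $tv_y=F_y(z)-F_y(x)$ now gives

$$tv_{yy}=F_{11}-\frac{(v_y-F_{12})^2}{F_{22}}-F_{yy}(x)\le\frac{\mathcal D}{F_{22}}+2|v_y|\sqrt{\frac{F_{11}}{F_{22}}}.$$

Since $|v_{yy}|=2(v_{yy})_+-v_{yy}$ and $|v_y|\le L^2$, it follows that

$$\int_\Pi|v_{yy}|\le2A_1+2A_2+2L^2\rho, \tag{18}$$

where

$$A_1=\int_\Pi\frac{\mathcal D}{tF_{22}}\,dx,\qquad A_2=2\int_\Pi\frac{|w_1|}{t^2}\sqrt{\frac{F_{11}}{F_{22}}}\,dx .$$

The map $x\mapsto z$ preserves $y$ and has Jacobian

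$$\zeta_s=\frac{w_2}{tF_{22}}\ge\frac1{t^2F_{22}}>0. \tag{19}$$

In particular it is injective.

**Step 3: the estimate of $A_1$.** Change variables first to $z$, and then to $(a,c)=\nabla F(z)$. Let $\Omega\subset\Theta\times\Theta$ be the resulting image of $\Pi$. By (19) and the relation $t\le\zeta=\partial F^*/\partial c$,

$$A_1\le\int_{z(\Pi)}\zeta\,\mathcal D\,dz=\int_\Omega\frac{\partial F^*}{\partial c}\,da\,dc .$$

Put $m(a)=\sup_y\{ay-F(y,0)\}$. Then $F^*(a,c)\ge m(a)$ everywhere. On $\Omega$, (17), convexity and (b) give

$$F^*(a,c)\le ay-F(y,0)+s\big(c-F_s(y,0)\big)+1\le m(a)+L\rho+1 .$$

For fixed $a$, the derivative $\partial F^*/\partial c$ is positive on the corresponding section of $\Omega$. By convexity it is positive on the convex hull of that section. Its integral over the section is thus at most $L\rho+1$, and so

$$A_1\le L(L\rho+1).$$

**Step 4: the estimate of $A_2$.** By (a), $\int_{-Y}^YF_{yy}(y,\zeta)\,dy\le L$ for every $\zeta$. Also $t\ge\max(1/L,\zeta-\rho)$. Hence, by (19),

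$$\int_\Pi\frac{F_{11}}{t^4F_{22}}\,dx\le\int_{z(\Pi)}\frac{F_{11}}{t^2}\,dz\le L\int_0^\infty\frac{d\zeta}{\max(1/L,\zeta-\rho)^2}=L^2(L\rho+2).$$

Next fix $s$, and put $\varphi=F(\cdot,s)$ and $\Gamma(y,\alpha)=\varphi(y)+\varphi^*(\alpha)-\alpha y\ge0$. Every $\alpha$ between $\varphi'(y)$ and $\varphi'(y)+w_1$ lies in $\Theta$ and is a 1-subgradient of $\varphi$ at $y$. Therefore

$$w_1^2\le2\int_{\{\alpha\in\Theta:\ \Gamma(y,\alpha)\le1\}}|\Gamma_y(y,\alpha)|\,d\alpha .$$

A nonnegative convex function of $y$ has variation at most $2$ on the set where it is at most $1$. Integrating in $y$ and then in $s$, we obtain $\int_\Pi w_1^2\le4L\rho$.

The Cauchy–Schwarz inequality now gives $A_2\le4\sqrt{L^3\rho(L\rho+2)}$. With (18), this proves (16), and hence (14).

**Step 5: the Hessian in $R^n$.** Let $\|d\|=1$, and assume that the ball is centered at $0$. Let $B'_\rho$ be the ball of radius $\rho$ in $d^\perp$. Since $T$ is constant along $d$,

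$$\int_{B'_\rho}T(x)\,dx\le\int_{B'_{2\rho}}T(x+sp)\,dx\qquad(0\le s\le\rho).$$

Averaging in $s$ and using (14), we bound the left side by $c_n\rho^{n-1}(D^2/\varepsilon+D/\rho)$.

For a test function $\phi$ supported in the ball, integration by parts along lines gives

$$\Big|\int\sigma_\varepsilon(x,p)\,\frac{\partial^2\phi}{\partial d^2}\,dx\Big|\le\sup|\phi|\int_{B'_\rho}T(x)\,dx .$$

This proves the assertion for pure second derivatives. The mixed ones follow by polarization. ∎

In the setting of (1) we conclude that, for $\|p\|\le1$ and $0<\varepsilon\le\varepsilon_1$, the gradient of $\sigma_\varepsilon(\cdot,p)$ has both its essential supremum and its total variation on $K$ bounded by $B'_K/\varepsilon$. The constant $B'_K$ depends only on $f$, $K$ and $\varepsilon_1$.

## 4. WEIGHTED SUMS OF ε-SUBDIFFERENTIALS

Because (10) is uniform in $p$, it yields estimates in the Hausdorff metric for weighted Minkowski sums. Let $Z(y)$, $0\le y\le1$, be a continuous multifunction with convex compact values in $R^n$. Its Aumann integral is the convex compact set whose support function is the integral of the support functions of the sets $Z(y)$. It is approximated by the trapezoidal sums

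$$Z_N=\frac1{2N}\sum_{i=1}^N\Big(Z\big(\tfrac{i-1}N\big)+Z\big(\tfrac iN\big)\Big).$$

Lipschitz continuity of $Z$ gives an error $O(1/N)$. The usual sufficient condition for the order $1/N^2$ is that the derivatives of the support functions have uniformly bounded total variation; see Veliov [15] and Baier and Lempio [16]. By Theorem 2, ε-subdifferentials can violate this condition. The conclusion holds for them nevertheless.

**Theorem 4.** *Under the assumptions of Theorem 1, let $E=R^n$, $[0,1]\subset J$ and $Z(y)=\partial_{\varepsilon(y)}f(\gamma(y))$. Then*

$$\Delta\Big(Z_N,\int_0^1Z(y)\,dy\Big)\le\frac{CH}{N^2},$$

*with an absolute constant $C$. For fixed $\varepsilon$ and a segment $[x,x']$ traversed at constant speed, the bound is $CD^2\|x-x'\|/(\varepsilon N^2)$.*

*Proof:* Fix $p$ with $\|p\|\le1$, and let $v$ be as in Theorem 1. Put $h=1/N$ and $I_i=[(i-1)h,ih]$, and let $c_i$ be the midpoint of $I_i$. Integrating by parts and then replacing $v'$ with its chord, we get

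$$\frac h2\big(v((i-1)h)+v(ih)\big)-\int_{I_i}v=\int_{I_i}(y-c_i)v'(y)\,dy=\frac{h^2}{12}\,v'(I_i)+r_i,$$

where $|r_i|\le h^2\omega(v';I_i)/4$.

The increments $v'(I_i)$ telescope. Hence the support functions of $Z_N$ and of the integral differ at $p$ by at most

$$h^2\Big(\frac{2H}{12}+\frac{W(v')}4\Big)\le CHh^2 .$$

Taking the supremum over $p$ proves the theorem. ∎

The order $1/N^2$ is optimal. In the example of Remark 2, the support function has a strictly positive continuous second derivative on $[-2\varepsilon,-\varepsilon]$, so the trapezoidal error on that segment is at least a positive multiple of $1/N^2$.
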